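# Gradient Flow Learns Maximally Robust Classifiers for Unions of Subspaces from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard training is known to produce a maximally robust polynomial ReLU (pReLU) network when the data form tight orthonormal clusters and the neurons start correlated with them. Robustness then comes from storing one prototype per cluster. We show that standard training can be maximally robust even when covering the data would take exponentially many prototypes. Our data lie on a union of $d$-dimensional subspaces. Each class may contain several mutually orthogonal subspaces, and subspaces of different classes may meet at any positive angle. From a random Gaussian initialization, gradient flow on a pReLU network of suitable constant degree $p$ separates the subspaces and approximates a nearest-subspace rule uniformly over all inputs. It needs $\tilde O(d)$ samples per subspace and width $\tilde O(d^{p/2})$, and both exponents are optimal. The result is not explained by margin maximization: on orthogonal subspaces, the maximum-margin network needs order $d^{p/2}$ samples to be robust, and the nearest-neighbor rule needs exponentially many.

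## 1. Introduction

Gradient methods can select a non-robust network when a robust one exists (Vardi et al., 2022; Frei et al., 2023; Li et al., 2025). Min & Vidal (2024; 2025) showed that the activation function can change this outcome. For Gaussian clusters with orthonormal centers and small variance, gradient flow (GF) on a pReLU network sends neurons to the cluster centers and nearly attains the largest possible robust radius. Their theorem assumes an initialization that random weights do not satisfy in high dimension. They name the union of subspaces as the next data model to understand.

Subspaces raise a new difficulty. The unit sphere of a $d$-dimensional subspace has no center, and a fresh point on it is almost orthogonal to every point of a polynomial-size training set. A network that stores prototypes responds weakly to the fresh point and strongly to a small step toward a prototype of another class. To be robust, it must respond about equally in *every* direction of the subspace, although the loss constrains it only at the samples. *Can standard training produce such a function, and from how few samples?*

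**Union of subspaces.** We consider $K$ subspaces of dimension $d$ in $\mathbb R^D$, grouped into classes of $m$ subspaces. A label reveals the class but not the subspace. Let $\gamma$ be the smallest angle between subspaces of different classes.

**Maximum $\ell_2$-robustness.** Our first results fix the benchmark.

**Theorem** (Propositions 1–3, informal). *No classifier has robust radius above $\sin(\gamma/2)$ on the whole support, and a nearest-subspace rule attains this value. Even for orthogonal subspaces, a constant radius requires $\Omega(d)$ samples for any learner, $\Omega(d^{p/2})$ for the maximum-margin pReLU network, and $e^{\Omega(d)}$ for the nearest-neighbor rule.*

**Learning optimal robust networks.** Our main result is that GF meets the first of these three bounds.

**Theorem** (Theorem 1 and Corollary 1, informal). *With $\tilde O(d)$ samples per subspace and $\tilde O(d^{p/2})$ neurons, GF from a small random initialization fits the data and has robust radius arbitrarily close to $\sin(\gamma/2)$ at every point of the support. Any $p\ge3$ works for orthogonal subspaces. For other angles, a degree independent of $d$ and $D$ suffices.*

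Each neuron selects one subspace and ends near the projection of its own initial weight onto it. The samples only need to locate the subspaces. The randomness of the initialization survives training and spreads the neurons evenly inside them.

**Notation.** We write $\sigma(a)=[a]_+=\max\{a,0\}$ and $\hat w=w/\|w\|$. Matrix norms are spectral unless marked $F$. The letters $C,c$ in estimates denote positive absolute constants.

## 2. Optimal Robust Classifiers for Unions of Subspaces

**Data model.** Let $S_1,\dots,S_K\subset\mathbb R^D$ have dimension $d$ and orthogonal projectors $P_k$. The indices are partitioned into at least two classes $\mathcal K_c$, each of size $m$. Subspaces in the same class are orthogonal, which is no restriction when $m=1$. Across classes we assume only
$$\rho:=\cos\gamma:=\max\{\|P_kP_l\|:\ k,l\text{ in different classes}\}<1 .$$
A test point is uniform on the unit sphere of a uniformly chosen $S_k$. The training set $X_k$ consists of $N$ independent uniform unit vectors of $S_k$ and their negatives.

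The *robust radius* at $x$ is the infimum of the norms of perturbations that cause an error. Ties count as errors.

**Maximum achievable $\ell_2$-robustness.** For $p\ge3$ define
$$F_c(x)=\Big(\sum_{k\in\mathcal K_c}\|P_kx\|^p\Big)^{1/p}.$$
The rule $\arg\max_cF_c$ is the nearest-subspace rule when $m=1$, and tends to it as $p\to\infty$.

**Proposition 1.** *Every classifier has robust radius at most $\sin(\gamma/2)$ at some point of the support. Conversely, suppose that scores $s_c$ are positively homogeneous of degree one and satisfy $|s_c-F_c|\le\nu$ on the unit sphere of $\mathbb R^D$. Then at every point of the support, $\arg\max_cs_c$ has robust radius at least*
$$\sin\frac\gamma2-\frac{\nu+\eta}{\sin(\gamma/2)},$$
*where $\eta=0$ if $\rho=0$, and $\eta=(m^{1/p}-1)/2$ otherwise.*

**The cost in samples.** The next bounds hold already for orthogonal subspaces.

**Proposition 2.** *Let $\rho=0$.*

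1. *If the subspaces are jointly rotated by an unknown Haar orthogonal matrix and $N<d$, then the output of any learner has robust radius at most $2\sqrt{N/d}$ at the test point with probability at least $1/4$.*
2. *The nearest-neighbor rule has robust radius at most $\sqrt{2\log(8N)/d}$ at the test point with probability at least $3/4$.*

Both propositions are proved in Appendix A.

## 3. Optimal Robust Classifiers Found by Gradient Flow

### 3.1. Preliminaries: network, loss and initialization

**pReLU network.** Let $\kappa=\mathbb E\,\sigma^p(\theta_1)$ for $\theta$ uniform on $\mathbb S^{d-1}$. Each class has $h$ neurons and one output,
$$f_c(x)=\frac{m}{h\kappa}\sum_{j=1}^h\frac{\sigma^p(\langle w_{cj},x\rangle)}{\|w_{cj}\|^{p-1}}, \tag{1}$$
and the prediction is $\arg\max_cf_c(x)$. The activation is that of Min & Vidal (2024). The output weights are fixed, as in Li et al. (2025). Changing their common value only rescales time and the initialization.

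**Gradient flow.** We use the square loss with one-hot targets:
$$\mathcal L=\frac12\sum_{c}\sum_{k=1}^K\frac1{2N}\sum_{x\in X_k}\big(f_c(x)-\mathbb 1_{k\in\mathcal K_c}\big)^2,\qquad \dot w_{cj}=-\frac hm\nabla_{w_{cj}}\mathcal L .$$
The initial weights are independent $\mathcal N(0,\epsilon^2I_D)$ vectors.

### 3.2. Main results

**Theorem 1.** *There is an absolute constant $C_0$, and for every $p\ge3$ a constant $A$, with the following property. Let $\nu,\delta\in(0,1)$ and $T\ge1$ satisfy*
$$(KpT)^{C_0}(\rho+\nu)^p\le\nu^2. \tag{2}$$
*Let $\epsilon\le(\delta/(KDNh))^A$, put $\Lambda=(KT/\nu)\log(1/\epsilon)$, and assume*
$$d\ge\Lambda^{2A},\qquad N\ge\Lambda^{2A}d,\qquad h\ge\Lambda^{2A}d^{p/2}. \tag{3}$$
*With probability at least $1-\delta$, the following hold for all classes $c$ and all $t\in[\sqrt\epsilon,T]$.*

1. *(Uniform approximation.)*
$$\sup_{x\in\mathbb S^{D-1}}\left|\Big(\frac{f_c(x;t)}{1-e^{-t}}\Big)^{1/p}-F_c(x)\right|\le\nu. \tag{4}$$
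2. *(Fit.) For every $k$ and every unit $x\in S_k$, we have $|f_c(x;t)-\mathbb 1_{k\in\mathcal K_c}|\le e^{-t}+\nu$.*
3. *(Subspace recovery.) For each $j$ there is $k\in\mathcal K_c$, independent of $t$, such that $\hat w_{cj}(t)$ is within $\nu$ of $P_kw_{cj}(0)/\|P_kw_{cj}(0)\|$.*

For fixed $K,T,\nu$ and the largest allowed $\epsilon$, the factor $\Lambda$ is logarithmic in $DNh/\delta$. In particular, the ambient dimension enters (3) only through a logarithm.

**Corollary 1** (Nearly optimal robustness). *In Theorem 1, the network has the robust radius stated in Proposition 1 at every point of the support, throughout $[\sqrt\epsilon,T]$. Condition (2) holds in both of the following cases.*

- *Orthogonal subspaces: $\rho=0$, any $p\ge3$, and $\nu\le(KpT)^{-C_0}$. The radius is at least $\frac{\sqrt2}2-\sqrt2\,\nu$.*
- *Arbitrary angles: $\nu\le(1-\rho)/2$ and $p\ge C\log(KT/\nu)/(1-\rho)$. The radius is at least $\sin\frac\gamma2-\big(\nu+\frac{\log m}{p}\big)/\sin\frac\gamma2$.*

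*Proof.* Apply Proposition 1 to $s_c=(f_c/(1-e^{-t}))^{1/p}$. In the first case $(\rho+\nu)^p\le\nu^3$. In the second, $(\rho+\nu)^p\le e^{-p(1-\rho)/2}$ gives (2), and $p\ge\log m$ gives $\eta\le(\log m)/p$. ∎

**The width is necessary, and margin maximization fails.** Every network (1) can be written as $f_c(x)=\sum_ja_{cj}\sigma^p(\langle u_{cj},x\rangle)$ with $a_{cj}\ge0$ and unit $u_{cj}$. Call it *aligned* if each $u_{cj}$ with $a_{cj}>0$ lies in the span of the subspaces of class $c$. Call it *maximum-margin* if, over all widths, it minimizes $\sum_{c,j}a_{cj}$ subject to $f_c\ge1$ on the samples of class $c$ and $f_c=0$ on the others.

**Proposition 3.**

1. *Any network satisfying (4) with $\nu\le1/2$ has $h\ge m(d/(9p))^{p/2}$.*
2. *If $\rho=0$, an aligned network has robust radius at most $(4h/m)^{1/p}\sqrt{p/d}$ at the test point with probability at least $3/8$.*
3. *If $\rho=0$, a maximum-margin network has robust radius at most $(8N)^{1/p}\sqrt{p/d}$ at the test point with probability at least $3/4$.*

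The proof is in Appendix A. On the same $\tilde O(d)$ samples from orthogonal subspaces, GF therefore has radius close to $\sqrt2/2$, while the maximum-margin network has radius $\tilde O(d^{1/p-1/2})$.

**Comparison with prior work: robustness.** The closest result is Min & Vidal (2025). Li et al. (2025) obtain robust ReLU networks on orthogonal clusters when cluster identities are supplied as labels. Both results learn one direction per cluster. For unions of subspaces, Pal et al. (2023) design a certified classifier, and Xu et al. (2025) show that random nonlinear features make the subspaces linearly separable. Neither analyzes training dynamics. Melamed et al. (2023) study attacks orthogonal to a data subspace. Here the difficult attacks lie inside the data subspaces, where a small initialization alone gives no protection. The robustness of nearest neighbors under dense sampling (Khoury & Hadfield-Menell, 2018) does not apply at our sample sizes. We know of no earlier proof that standard training is maximally robust on a union of high-dimensional subspaces.

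**Comparison with prior work: training dynamics.** Implicit bias is often described through a margin or a minimum norm (Lyu & Li, 2020; Chizat & Bach, 2020; Boursier et al., 2022). Proposition 3 shows that the global optimum of this kind can miss the robustness of the actual trajectory.

Our proof borrows several ideas:

- Small initialization acts like a power method (Stöger & Soltanolkotabi, 2021).
- Degree above two makes a neuron select one component (Ge et al., 2021; Allen-Zhu & Li, 2023; Min & Vidal, 2025).
- Evenly spread neurons compute a norm (used, for example, by Ren et al., 2023).
- Finite networks can be coupled to a mean-field flow (Sznitman, 1991; Mei et al., 2018; Mahankali et al., 2023).
- About $d^{p/2}$ vectors approximate all $p$-th marginal moments (Guédon & Rudelson, 2007; Adamczak et al., 2010).

What we add is control of the trained function on *all* inputs with only $\tilde O(d)$ samples.

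**Limitations.** The training data are noiseless, isotropic within each subspace and closed under sign changes. Subspaces within a class are orthogonal. The output weights are fixed, $p\ge3$, and $d$ is at least polylogarithmic in the other sizes. Theorem 1 thus does not contain the cluster theorem of Min & Vidal as a special case. Like their theorem, it concerns a finite time interval, and we make no claim about $t\to\infty$.

### 3.3. Proof sketch

With $N=\tilde O(d)$, sampling error can move a neuron's direction by an inverse polylogarithmic amount. A displacement of even $d^{-1/2}$, if shared by all neurons, would destroy (4). Bounding individual displacements is therefore not enough. We show instead that the displacement is an *odd* function of the initial direction with a *small Lipschitz constant*. Concentration on the sphere then makes its component along any fixed direction typically much smaller than $d^{-1/2}$.

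**Alignment phase** (Appendix C). While the output is negligible, a change of variables turns a neuron's dynamics into a race between independent flows, one for each subspace of its class. The initial lead is only of order $d^{-1/2}$. Concentration over the dataset shows that no subspace has a systematic advantage of that size, so each wins about equally often.

**Fitting phase** (Appendix D). An evenly spread network is almost constant on each subspace. Its residual therefore produces an almost radial force, which keeps the neurons evenly spread. Convexity of the loss in the outputs then lets us pass to finite width without a factor exponential in time.

## 4. Conclusion

Standard training can be maximally robust on data that no polynomial number of prototypes can cover, with a sample size nearly linear in the intrinsic dimension. The robustness comes from randomness that training preserves and that the maximum-margin solution discards. Noisy or anisotropic data, non-orthogonal subspaces within a class, and the infinite-time limit remain open.

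## References

- Adamczak, Litvak, Pajor, Tomczak-Jaegermann (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *JAMS*.
- Allen-Zhu, Li (2023). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*.
- Boursier, Pillaud-Vivien, Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*.
- Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- Frei, Vardi, Bartlett, Srebro (2023). The double-edged sword of implicit bias. *NeurIPS*.
- Ge, Ren, Wang, Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*.
- Guédon, Rudelson (2007). $L_p$-moments of random vectors via majorizing measures. *Adv. Math.*
- Khoury, Hadfield-Menell (2018). On the geometry of adversarial examples. arXiv:1811.00525.
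- Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- Li, Pan, Lyu, Li (2025). Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mahankali, HaoChen, Dong, Glasgow, Ma (2023). Beyond NTK with vanilla gradient descent. arXiv:2306.16361.
- Mei, Montanari, Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.
- Melamed, Yehudai, Vardi (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*.
- Min, Vidal (2024). Can implicit bias imply adversarial robustness? *ICML*.
- Min, Vidal (2025). Gradient flow provably learns robust classifiers for orthonormal GMMs. *ICML*.
- Pal, Sulam, Vidal (2023). Adversarial examples might be avoidable. *NeurIPS*.
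- Ren, Zhou, Ge (2023). Depth separation with multilayer mean-field networks. *ICLR*.
- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
- Sznitman (1991). Topics in propagation of chaos. *Saint-Flour Lecture Notes*.
- Vardi, Yehudai, Shamir (2022). Gradient methods provably converge to non-robust networks. *NeurIPS*.
- Xu, Yaras, Wang, Qu (2025). Linearly separable features in shallow nonlinear networks. arXiv:2501.02364.

## A. Robustness and lower bounds

We use the following standard facts (Ledoux, 2001). If $\Phi$ is $b$-Lipschitz on $\mathbb S^{d-1}$, then
$$\mathbb P\big(|\Phi-\mathbb E\Phi|>sb/\sqrt d\big)\le2e^{-cs^2},\qquad \|\Phi-\mathbb E\Phi\|_{L^p}\le Cb\sqrt{p/d}. \tag{5}$$
On a product of spheres of radius $\sqrt d$ with the Frobenius metric, a $b$-Lipschitz function satisfies $\mathbb P(|\Phi-\mathbb E\Phi|>sb)\le2e^{-cs^2}$. Also $\mathbb P(\theta_1>s)\le e^{-ds^2/2}$. Finally, $\kappa^{1/p}\le\sqrt{p/d}$, and $\kappa^{1/p}\ge c\sqrt{p/d}$ when $p\le d$.

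**Proof of Proposition 1.** Two points of the support with different labels are at distance $2\sin(\gamma/2)$. Their midpoint is an error for one of them.

For the converse, let $x\in S_k$ be a unit vector and $\|x'-x\|\le r<\sin(\gamma/2)$. The angle $\beta$ between $x$ and $x'$ has $\sin\beta\le r$. The correct class has $F(\hat x')\ge\cos\beta$. Every subspace of another class makes an angle at least $\gamma-\beta$ with $x'$, so that class has $F(\hat x')\le m^{1/p}\cos(\gamma-\beta)$. When $\rho=0$, the factor $m^{1/p}$ can be dropped because $\sum_{l\ne k}\|P_l\hat x'\|^2\le\sin^2\beta$. The score gap is thus at least
$$\cos\beta-\cos(\gamma-\beta)-2(\eta+\nu)\ge2\sin\tfrac\gamma2\,\big(\sin\tfrac\gamma2-r\big)-2(\eta+\nu).\qquad∎$$

**Proof of Proposition 2.** (1) Subtract from the test point its projection onto the span of all samples. This projection has mean squared norm $N/d$, so its norm is at most $2\sqrt{N/d}$ with probability at least $3/4$. Given the samples, the remainder is rotation invariant in the orthogonal complement of their span, and the law of its norm does not depend on the class. It is therefore misclassified with probability at least $1/2$.

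(2) With probability at least $3/4$, all inner products between the test point and the samples are at most $r=\sqrt{2\log(8N)/d}$. Adding $r$ times a sample of another class causes an error. ∎

**Proof of Proposition 3.** For a test point of class $c$,
$$\mathbb Ef_c(x)=\frac\kappa m\sum_ja_{cj}\sum_{k\in\mathcal K_c}\|P_ku_{cj}\|^p\le\frac\kappa m\sum_ja_{cj}. \tag{6}$$

(1) Divide $f_c$ by $1-e^{-t}$. Then (4) gives $a_{cj}\le f_c(u_{cj})\le(3/2)^p$ and $\mathbb Ef_c(x)\ge2^{-p}$. By (6), $h\ge m/(3^p\kappa)$.

(2) Let $a^*$ be the largest coefficient in the network, with direction $u^*$ and class $c^*$. By (6) and Markov's inequality, with probability at least $3/8$ the test class $c$ differs from $c^*$ and $f_c(x)\le4\kappa ha^*/m$. Adding $ru^*$ leaves $f_c$ unchanged and makes $f_{c^*}\ge a^*r^p$. Take $r^p=4\kappa h/m$.

(3) A minimizer is aligned, since projecting a neuron onto the span of its class preserves feasibility and lowers its coefficient. The problem separates over classes, and one neuron per sample is feasible, so $\sum_ja_{cj}\le2mN$. Hence $f_c(x)\le8\kappa N$ with probability at least $3/4$. Adding $r$ times a sample of another class leaves $f_c$ unchanged and raises that class's output to at least $r^p$. ∎

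## B. Proof of Theorem 1, Part One: neuron dynamics and the good event

**Conventions.** The outputs evolve separately. We fix a class, omit $c$, and put $y_l=\mathbb 1_{l\in\mathcal K}$. Let
$$M=KDNh/\delta,\qquad\zeta=\Lambda^{-A}.$$
By (3), each of $d^{-1/2}$, $(d/N)^{1/2}$ and $(d^{p/2}/h)^{1/2}$ is at most $\zeta$. Also $A\log M\le\Lambda\le M$ and $1/M\le\zeta/\sqrt d$.

We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le\Lambda^{O(1)}b$. Here and in $M^{O(1)}$, the exponent depends only on $p$. The constant $A$ is chosen last. A quantity $\lesssim\zeta^s$, with $s>0$ depending only on $p$, can therefore be made smaller than any required $\Lambda^{-O(1)}$. Likewise $e^{-c\Lambda^2}$ is smaller than any required $M^{-O(1)}$. "With high probability" means that the failure probability, summed over classes, is at most $\delta/10$. We invoke fewer than ten such events.

**Neuron dynamics.** For an input $x$ write $\xi=\sqrt d\,x$. Let $\hat{\mathbb E}_l$ denote the average over $X_l$, and $\mathbb E_l$ the expectation over the unit sphere of $S_l$. Put $\varphi=\sigma^p/(d^{p/2}\kappa)$, so that
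$$\mathbb E_l\varphi(\langle u,\xi\rangle)=\|P_lu\|^p,\qquad f(x)=\frac mh\sum_j\|w_j\|\varphi(\langle\hat w_j,\xi\rangle).$$
For a function $g$ on the unit ball, let $H[g](w)=\|w\|g(\hat w)$, and set $H_l=H[\|P_l\cdot\|^p]$. GF reads
$$\dot w_j=\nabla H[g](w_j),\qquad g(u)=\sum_{l=1}^K\hat{\mathbb E}_l\big[(y_l-f(x))\varphi(\langle u,\xi\rangle)\big]. \tag{7}$$
With $u=\hat w$ and $\Pi=I-uu^\top$,
$$\nabla H[g]=g\,u+\Pi\nabla g,\qquad\|w\|\nabla^2H[g]=(g-\langle u,\nabla g\rangle)\Pi+\Pi\nabla^2g\,\Pi. \tag{8}$$
Let $[g]=\sup_{\|u\|\le1}\|\nabla^2g(u)\|$. If $g$ and $\nabla g$ vanish at $0$, both expressions in (8) have norm at most $3[g]$.

**Truncation.** Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\psi(a)=\varphi(a)\chi(a/\Lambda)$. Since $p\ge3$, the functions $\psi,\psi',\psi''$ are bounded and Lipschitz with constants $\lesssim1$. They are supported on $[0,2\Lambda]$. We use $\psi$ only in auxiliary flows.

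**Lemma 1** (Good event). *With high probability, for all $l$ and all $u,u'$ in the unit ball, $\hat{\mathbb E}_l\xi\xi^\top\preceq2I$ and*
$$\big\|(\hat{\mathbb E}_l-\mathbb E_l)\big[\psi(\langle u',\xi\rangle)\psi''(\langle u,\xi\rangle)\xi\xi^\top\big]\big\|\lesssim\zeta .$$
*The same bound holds without the factor $\psi(\langle u',\xi\rangle)$.*

*Proof.* We may take $u,u'\in S_l$. For fixed $u,u'$ and a unit $z$, the quadratic form at $z$ is an average of $N$ independent variables, one per pair $\pm x$, with subexponential norm $\lesssim1$. Take a net of mesh $M^{-3}$ in $(u,u',z)$. Its log-cardinality is $\lesssim d$, so Bernstein's inequality gives deviation $\lesssim\sqrt{d/N}+d/N$ on the net. The Lipschitz constant in $(u,u',z)$ is $\lesssim d^{3/2}$, which extends the bound to all points. The same argument applies with one or both scalar factors removed, and $\mathbb E_l\xi\xi^\top=P_l$. ∎

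We work on this event. By (5), replacing $\psi$ by $\varphi$ inside $\mathbb E_l[\psi''(\langle u,\xi\rangle)\xi\xi^\top]$ changes it by at most $1/M$. The resulting matrix is $\nabla^2\|P_lu\|^p$.

**Lemma 2** (Perturbed radial flow). *Let $R(t)>0$, and let $E_t$ be a $C^1$ vector field homogeneous of degree zero. Suppose that*
$$W(t,\theta)=R(t)\big(\theta+\Delta(t,\theta)\big),\qquad\theta\in S_k,\quad\|\theta\|=1,$$
*is $C^1$ in $\theta$ and solves $\dot W=\dot R\nabla H_k(W)+E_t(W)$. Put $a=\|\Delta\|$ and $b=\|D_\theta\Delta\|$. While $a\le1/p$ and $b\le1$, their upper derivatives satisfy*
$$\begin{aligned}R\dot a&\le p[-\dot R]_+a+Cp^3|\dot R|a^2+\|E_t(\theta+\Delta)\|,\\ R\dot b&\le p[-\dot R]_+b+Cp^3|\dot R|a+2\|DE_t(\theta+\Delta)\|.\end{aligned}$$
*Moreover, if $\|v-\theta\|\le1/p$, then*
$$\dot R\nabla^2H_k(v)\preceq\big(\dot R+p[-\dot R]_++Cp^3|\dot R|\|v-\theta\|\big)I .$$

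*Proof.* We have $\nabla H_k(\theta)=\theta$ and $\nabla^2H_k(\theta)=I-J$, where $J=\theta\theta^\top+p(I-P_k)$ satisfies $0\preceq J\preceq pI$. The third derivative of $H_k$ is at most $Cp^3$ within distance $1/p$ of $\theta$. This gives the last claim. The bound on $\dot a$ follows by expanding
$$R\dot\Delta=\dot R\big(\nabla H_k(\theta+\Delta)-\theta-\Delta\big)+E_t(\theta+\Delta). \tag{9}$$
For the bound on $\dot b$, differentiate (9) along a unit tangent vector $e$ and use $Je=0$. ∎

## C. Proof of Theorem 1, Part Two: alignment phase

### C.1. The flow within one subspace

Let $G_k(u)=\hat{\mathbb E}_k\varphi(\langle u,\xi\rangle)$, and define $G_k^\psi$ with $\psi$ in place of $\varphi$. Let $\Psi^k_t(\theta)$ solve $\dot w=\nabla H[G_k^\psi](w)$ from a unit vector $\theta\in S_k$. It stays in $S_k$. It is odd in $\theta$ because the sample is symmetric.

**Lemma 3.** *For $0\le t\le1/\epsilon$, we have $\Psi_t^k(\theta)=(1+t)(\theta+\Delta^0_k(t,\theta))$ with*
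$$\|\Delta_k^0\|+\|D_\theta\Delta_k^0\|+(1+t)\|\partial_t\Delta_k^0\|\lesssim\zeta .$$

*Proof.* Lemma 1 gives $[G_k^\psi-\|P_k\cdot\|^p]\lesssim\zeta$. Apply Lemma 2 with $R=1+t$, noting that $\int_0^{1/\epsilon}dt/R\le\Lambda$. While $a\le\sqrt\zeta$, the coefficient $Cp^3a/R$ has integral at most $1$. Grönwall's inequality gives $a\lesssim\zeta$, so this restriction persists. The bounds on $b$ and $\partial_t\Delta_k^0$ follow from Lemma 2 and (9). ∎

### C.2. The race between subspaces is fair

Write a neuron's initial weight as $\epsilon g_0$, and put $P_lg_0=r_l\theta_l$ with $\|\theta_l\|=1$ for $l\in\mathcal K$. By orthogonality, all the $r_l$ and $\theta_l$ are independent. The $r_l$ have the $\chi_d$ law and the $\theta_l$ are uniform. The density of $\log r_l$ is at most $C\sqrt d$. Define
$$I_l(t)=\int_0^t\|\Psi_s^l(\theta_l)\|^{-(p-1)^2}ds,\qquad\Theta_l(\theta_l)=I_l(1/\epsilon).$$
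The *winner* is the index minimizing $r_l^{2-p}\Theta_l$. Given the data, let
$$q_k(\theta)=m\,\mathbb P(k\text{ wins}\mid\theta_k=\theta).$$
This function is even and takes values in $[0,m]$.

**Lemma 4.** *With high probability over the data, $\|q_k-1\|_{L^2}\lesssim\sqrt\zeta$ for all $k\in\mathcal K$.*

*Proof.* By Lemma 3, $\Theta_l$ lies between positive constants depending on $p$, and its Lipschitz constant on the sphere is $\lesssim\zeta$. By (5), it is within $\tilde O(\zeta/\sqrt d)$ of its mean $\bar\Theta_l$, except with probability $2e^{-c\Lambda^2}$.

Next we compare the means. Identify each $S_l$ with $\mathbb R^d$, and let $\Xi,\Xi'$ be two $N\times d$ matrices of rescaled samples that satisfy Lemma 1. By (8) and the covariance bound, their vector fields differ by $\lesssim\|\Xi-\Xi'\|_F/\sqrt N$. Both flows started at $\theta$ stay within $\tilde O(\zeta)(1+t)$ of $(1+t)\theta$. On this ball, Lemma 2 bounds their symmetric Jacobians above by $(1+\tilde O(\zeta))I/(1+t)$. Grönwall's inequality gives
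$$\frac{\|\Psi_t(\theta)-\Psi'_t(\theta)\|}{1+t}\lesssim\frac{\|\Xi-\Xi'\|_F}{\sqrt N}.$$
Thus $\bar\Theta$ is $\tilde O(N^{-1/2})$-Lipschitz on the set of good samples. Extend it to all samples with the same Lipschitz constant. Concentration on the product of spheres shows that, with high probability, all $\bar\Theta_l$ are within $\tilde O(N^{-1/2})=\tilde O(\zeta/\sqrt d)$ of a common number.

Outside the exceptional event above, the winner can therefore differ from $\arg\max_lr_l$ only if two of the $\log r_l$ are within $\tilde O(\zeta/\sqrt d)$. This has probability $\lesssim\zeta$. The index $\arg\max_lr_l$ is uniform and independent of the $\theta_l$, so $\|q_k-1\|_{L^1}\lesssim\zeta$. Finally use $|q_k-1|\le m$. ∎

### C.3. The state after alignment

For neuron $j$, let $k_j$ be its winner and $\theta_j$ its initial direction in $S_{k_j}$. Given the data, the pairs $(k_j,\theta_j)$ are independent with density $q_k(\theta)/m$. From now on,
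$$R(t)=1-e^{-t}.$$

**Lemma 5.** *There are deterministic $t_1\in[\epsilon,\sqrt\epsilon]$ and $\bar\tau\le1/\epsilon$ such that, with high probability, every neuron satisfies*
$$\Big\|\frac{w_j(t_1)}{R(t_1)}-\theta_j-\Delta^0_{k_j}(\bar\tau,\theta_j)\Big\|\lesssim\frac\zeta{\sqrt d}.$$

*Proof.* With high probability, every neuron has the following properties.

- We have $|r_l-\sqrt d|\le\Lambda$ for $l\in\mathcal K$, and $|\|g_0\|-\sqrt D|\le\Lambda$.
- The numbers $\log(r_l^{2-p}\Theta_l)$ are $M^{-3}$-separated. The failure probability for one neuron is at most $Cm^2\sqrt d/M^3$.
- We have $|\langle\hat\Psi_t^l(\theta_l),\xi\rangle|\le\Lambda/2$ for all $l\in\mathcal K$, all samples of $S_l$ and all $t\le1/\epsilon$.

For the last property, $\langle\theta+\Delta_l^0,\xi\rangle$ is odd and $2\sqrt d$-Lipschitz. Apply (5) on a grid of spacing $d^{-1/2}$ in $\log(1+t)$, and interpolate by Lemma 3. In particular, truncation has no effect on these trajectories.

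**Step 1: decoupling.** First consider the ideal flow $\dot w=\nabla H[G](w)$, $w(0)=g_0$, where $G=\sum_{l\in\mathcal K}G_l$. Let $z=(\|w\|/\|g_0\|)^{p-1}w$. Since $G$ is homogeneous of degree $p$, (8) gives
$$\dot z=(\|w\|/\|g_0\|)^{p-1}\|z\|^{1-p}\nabla G(z). \tag{10}$$
After a change of time this is $dz/ds=\nabla G(z)$. The components $P_lz$ then evolve separately, and the part of $z$ orthogonal to them is constant. Applying the same change of variables to $\Psi^l$ gives
$$P_lz=r_l\|\Psi^l_{\tau_l}(\theta_l)\|^{p-1}\Psi^l_{\tau_l}(\theta_l),\qquad s=r_l^{2-p}I_l(\tau_l). \tag{11}$$
This holds until one of the clocks $\tau_l$ reaches $1/\epsilon$. The first to do so belongs to the winner $k$.

For $l\ne k$, the separation gives $\Theta_l-I_l(\tau_l)\ge\frac12M^{-3}\Theta_l$. By Lemma 3, the left side is at most $C_p(1+\tau_l)^{-p(p-2)}$. Since $p\ge3$, we get $\|P_lz\|\le C_pM^3r_l$, and hence $\|z-P_kz\|\le M^4$.

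**Step 2: returning to real time.** Put $\tau=\tau_k$, $\alpha=(r_k\|g_0\|^{p-1})^{1/p}\ge1$ and $\mu=\|z\|/\|P_kz\|$. Then $1\le\mu\le1+C_pM^4(1+\tau)^{-p}$. Equations (10) and (11) give
$$w=\alpha\mu^{1/p}\|\Psi^k_\tau\|\,\hat z,\qquad\frac{dt}{d\tau}=\alpha\mu^{(p-1)^2/p}.$$
Integrating, $0\le t/\alpha-\tau\le M^{O(1)}$. Choose $t^\circ=M^{A_1}$ with $A_1=A_1(p)$ large, and require $A\ge2A_1$. At time $t^\circ$ we have $\tau\le1/\epsilon$, $\tau=(1+O(1/M))t^\circ/\alpha$, and
$$w(t^\circ)/t^\circ=\theta_k+\Delta_k^0(\tau,\theta_k)+O(1/M).$$
Let $\bar\tau=t^\circ/(\sqrt d\,D^{(p-1)/2})^{1/p}$. The bounds on $r_k$ and $\|g_0\|$ give $|\log(1+\tau)-\log(1+\bar\tau)|\lesssim d^{-1/2}$. By Lemma 3, replacing $\tau$ with $\bar\tau$ costs $\tilde O(\zeta/\sqrt d)$.

**Step 3: the actual flow.** The loss decreases, so residuals and neuron speeds are at most $M^{O(1)}$. Up to time $t_1:=\epsilon t^\circ$, the output is therefore at most $\epsilon M^{O(1)}$. Thus $w_j(\epsilon t)/\epsilon$ solves the ideal equation with an additional force of size $\epsilon M^{O(1)}$.

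Along the ideal flow, $\|P_lz\|$ is nondecreasing, so $\|P_lw\|\ge M^{-O(1)}$ for $l\in\mathcal K$. Take a tube of radius $M^{-O(1)}\le\min_l\|P_lw\|/(4\sqrt d)$ around it. In this tube, each normalized projection onto $S_l$ has inner products smaller than $\Lambda$ with the rescaled samples of $S_l$. Lemma 1, homogeneity, orthogonality and (8) bound the Lipschitz constant of the ideal field there by
$$C_p\max_{l\in\mathcal K}\|P_l\hat w\|^{p-2}/\|w\|,$$
evaluated on the ideal flow. On the other hand, (10) gives
$$\frac d{dt}\log\|P_lz\|=\frac{pG_l(\hat w)}{\|w\|\|P_l\hat w\|^2}\ge\frac{\|P_l\hat w\|^{p-2}}{\|w\|}.$$
Apply this to the index that currently maximizes $\|P_lz\|$. Since $\|z\|\le M^{O(1)}$, the integral of the Lipschitz constant is $O(\log M)$. By Grönwall's inequality the two flows differ by at most $\epsilon M^{O(1)}$. For large $A$ this keeps the actual flow in the tube and is below $1/M$. Finally, $R(t_1)=t_1(1+O(t_1))$. ∎

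## D. Proof of Theorem 1, Part Three: fitting phase

### D.1. The mean-field flow

For $k\in\mathcal K$ and unit $\theta\in S_k$, start from $W_k(t_1,\theta)=R(t_1)(\theta+\Delta_k^0(\bar\tau,\theta))$ and evolve by $\dot W_k=\nabla H[\bar g_t](W_k)$, where
$$\bar f(x)=\sum_{k\in\mathcal K}\mathbb E_\theta\big[q_k\|W_k\|\psi(\langle\hat W_k,\xi\rangle)\big],\qquad\bar g_t(u)=\sum_{l=1}^K\hat{\mathbb E}_l\big[(y_l-\bar f(x))\psi(\langle u,\xi\rangle)\big].$$
This is a locally Lipschitz differential equation on continuous maps bounded away from zero. It preserves oddness, because odd $W_k$ make $\bar f$ and $\bar g_t$ even. The maps take values in $U=S_1+\dots+S_K$.

Let $\lambda_l=y_l-\mathbb E_l\bar f$. Define $R_k$ by $\dot R_k=\lambda_k$ and $R_k(t_1)=R(t_1)$, and write $W_k=R_k(\theta+\Delta_k)$. For a large absolute constant $C_1$, set
$$\iota=\nu(KpT)^{-C_1},\qquad a_*(t)=\iota^2R(t)+\sqrt\zeta .$$
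We take $C_0$ sufficiently larger than $2C_1$. We will use $\int_{t_1}^Tdt/R\le2\Lambda$ and $t/T\le2R(t)$.

**Lemma 6.** *The mean-field flow exists on $[t_1,T]$ and has the following properties.*

1. *We have $|R_k-R|\le CKp\iota R^2$, $\|\Delta_k\|\le a_*$ and $\|D_\theta\Delta_k\|\le\iota$.*
2. *For unit $x\in\mathbb R^D$, we have $\bar f(x)=\sum_{k\in\mathcal K}R_k\Phi_k(x)^p+\tilde O(\sqrt\zeta)R$, where $\Phi_k\ge0$ and $|\Phi_k(x)-\|P_kx\||\le C\iota$.*
3. *There is $\omega\ge0$ with $\int_{t_1}^T\omega\le1$ such that $\nabla^2H[\bar g_t](w)\preceq(\dot R/R+\omega)I$ whenever $\|w/R_k-\theta\|\le2a_*$ for some $k\in\mathcal K$ and unit $\theta\in S_k$.*

*Proof.* We work on the maximal interval where $R/2\le R_k\le2R$, $\|\Delta_k\|\le a_*$ and $\|D_\theta\Delta_k\|\le\iota$. These bounds hold strictly at $t_1$, and we show that they remain strict.

**Step 1: the output.** Let $V=\theta+\Delta_k$ and $\Phi_k(x)^p=\mathbb E_\theta\|V\|\varphi(\langle\hat V,\xi\rangle)$. Since $V$ is odd,
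$$\Phi_k(x)=(2\kappa)^{-1/p}\big\|\,\|V\|^{1/p-1}\langle V,x\rangle\big\|_{L^p}.$$
We have $\|\langle\theta,x\rangle\|_{L^p}=(2\kappa)^{1/p}\|P_kx\|$ and $\|V\|=1+O(\iota)$. The function $\langle\Delta_k,x\rangle$ has mean zero and is $\iota$-Lipschitz, so (5) bounds its $L^p$ norm by $C\iota\kappa^{1/p}$. This proves the estimate on $\Phi_k$.

Also by (5), $\langle\hat V,\xi\rangle$ is subgaussian with an absolute constant. Truncation therefore costs at most $R/M$. By Cauchy–Schwarz and Lemma 4, inserting the weights $q_k$ costs $\tilde O(\sqrt\zeta)R$. This proves part 2.

**Step 2: the mean residuals.** For $k\in\mathcal K$, part 2 and orthogonality give $|\bar f-R_k|\le\beta R$ on the unit sphere of $S_k$, where $\beta=CKp\iota$. Hence
$$|(\dot R_k-\dot R)+(R_k-R)|\le\beta R.$$
Since $R$ is increasing, integration gives $|R_k-R|\le\beta R^2$. It follows that
$$|\dot R_k|\le2,\qquad[-\dot R_k]_+\le2\beta R,\qquad|\dot R_k/R_k-\dot R/R|\le6\beta. \tag{12}$$
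For $l\notin\mathcal K$, part 2 gives
$$|\lambda_l|\le\big(2m(\rho+\nu)^p+\tilde O(\sqrt\zeta)\big)R. \tag{13}$$

**Step 3: the force.** The function $\bar f$ is a mixture of functions $\psi(\langle u',\xi\rangle)$ with total weight at most $4m$. By Lemma 1, replacing $\hat{\mathbb E}_l$ with $\mathbb E_l$ in $\nabla^2\bar g_t$ costs $\tilde O(\zeta)$.

The derivative of $\bar f$ along a unit vector $z$ is $\lesssim\sum_k\mathbb E_\theta\sqrt d\,|\langle W_k,z\rangle|\lesssim1$. By (5), the standard deviation of $\bar f$ under $\mathbb E_l$ is $\lesssim d^{-1/2}\le\zeta$. By Cauchy–Schwarz we may then replace $y_l-\bar f$ with $\lambda_l$ at the same cost. Thus
$$\Big[\bar g_t-\sum_l\lambda_l\|P_l\cdot\|^p\Big]\lesssim\zeta. \tag{14}$$

Write $\nabla H[\bar g_t]=\dot R_k\nabla H_k+E_t$, and let $s=\|v-\theta\|\le2a_*$. For $l\in\mathcal K\setminus\{k\}$ we have $\|P_lv\|\le s$. By (8) and $p\ge3$,
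$$\|\nabla H_l(v)\|\le Cps^2,\qquad\|\nabla^2H_l(v)\|\le Cp^2s.$$
For $l\notin\mathcal K$, both norms are at most $Cp^2$. Combining these bounds with (2) and (12)–(14),
$$\|E_t(v)\|\le e_*+CKps^2,\quad\|DE_t(v)\|\le e_*+CKp^2s,\qquad e_*=\tilde O(\zeta)+\frac{\iota^2R}{100T}.$$

**Step 4: closing the bounds.** Set $\omega=C\big(p\beta+(Kp^3a_*+e_*)/R\big)$. Then
$$\int_{t_1}^T\omega\le CKp^3T\iota+\tilde O(\sqrt\zeta)\le1.$$
Lemma 2, applied with $R_k$, gives
$$\dot a\le\omega a+2e_*/R,\qquad\dot b\le\omega b+C(Kp^3a_*+e_*)/R .$$
Both initial values are $\tilde O(\zeta)$. Therefore
$$a\le\tilde O(\zeta)+\frac{6\iota^2t}{100T}\le\frac{a_*}2,\qquad b\le\tilde O(\sqrt\zeta)+CKp^3T\iota^2\le\frac\iota2 .$$
The interval thus extends to $T$. Part 3 follows from the last claim of Lemma 2, the bound on $DE_t$, and (12). ∎

### D.2. Sampling the mean-field flow

Let $\bar w_j(t)=W_{k_j}(t,\theta_j)$. Given the data, these paths are independent and identically distributed. Let $\tilde f$ be the untruncated network with weights $\bar w_j$, and put $b_j(x)=\langle\bar w_j,\xi\rangle/\|\bar w_j\|$.

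**Lemma 7.** *With high probability, the following hold for all $t\in[t_1,T]$.*

1. *At every training point, $\max_j|b_j|\le\Lambda/2$ and $|\tilde f-\bar f|\lesssim R\zeta/\sqrt d$.*
2. *At every unit vector of $\mathbb R^D$, $|\tilde f-\bar f|\lesssim R\zeta$.*

*Proof.* We have $\|\partial_t(\bar w_j/R)\|\lesssim1/R$. It therefore suffices to consider $M^{O(1)}$ times, chosen so that each $\bar w_j/R$ moves by at most $M^{-p-2}$ between consecutive ones. For fixed $t$ and $\|x\|\le1$, Lemma 6 and (5) give
$$\mathbb P(|b_j(x)|>s)\le2me^{-cs^2}.$$
A union bound gives $\max_j|b_j|\le\Lambda/2$ at the training points. The truncated version of $\tilde f$ is an average of $h$ independent terms of size $\lesssim R$ with mean $\bar f$. Hoeffding's inequality gives error $\lesssim R/\sqrt h\le R\zeta/\sqrt d$ at all training points. This proves part 1.

For part 2, only the projection of $x$ onto $U$ matters. An $M^{-p-2}$-net of the unit ball of $U$ has log-cardinality $\lesssim d$. On this net, the truncated network has error $\lesssim R\sqrt{d/h}$. For the remaining terms, a small absolute $c$ satisfies
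$$\mathbb E\exp\big(c\,b_j^2\mathbb 1_{|b_j|>\Lambda}\big)\le1+1/h .$$
Chernoff's bound gives $\sum_jb_j^2\mathbb 1_{|b_j|>\Lambda}\lesssim d$ simultaneously on the net and the time grid. Hence $\sum_j|b_j|^p\mathbb 1_{|b_j|>\Lambda}\lesssim d^{p/2}$, and removing the truncation costs $\lesssim Rd^{p/2}/h\le R\zeta^2$. The functions $\tilde f/R$ and $\bar f/R$ have Lipschitz constants $\lesssim d^{p/2}$, so the bound extends off the net. ∎

### D.3. The finite network follows the mean-field flow

**Lemma 8.** *On the preceding events, GF exists up to time $T$, and $e_j:=w_j-\bar w_j$ satisfies $\|e_j\|\lesssim R\zeta/\sqrt d$ on $[t_1,T]$.*

*Proof.* The bound holds at $t_1$ by Lemma 5. We work on the maximal interval where $\max_j\|e_j\|\le R\sqrt{\zeta/d}$. There $|\langle\hat w_j,\xi\rangle|<\Lambda$ at all training points, so we may replace $\varphi$ with $\psi$ in (7). The segment from $\bar w_j$ to $w_j$ lies in the region of Lemma 6(3).

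With $h_\xi(w)=\|w\|\psi(\langle\hat w,\xi\rangle)$,
$$\dot e_j=\nabla H[\bar g_t](w_j)-\nabla H[\bar g_t](\bar w_j)+\sum_l\hat{\mathbb E}_l\big[(\bar f-f)\nabla h_\xi(w_j)\big]. \tag{15}$$
At a training point, put $X=f-\tilde f$ and $Y=\tilde f-\bar f$. By Taylor's formula and (8),
$$\frac mh\sum_j\langle\nabla h_\xi(w_j),e_j\rangle=X+Z,\qquad|Z|\lesssim\frac1{hR}\sum_j\big(\langle e_j,\xi\rangle^2+\|e_j\|^2\big).$$
Thus $|Z|\lesssim R\zeta$ at every training point. The covariance bound in Lemma 1 gives $\hat{\mathbb E}_l|Z|\lesssim R\zeta/d$. Multiplying these two bounds and using Lemma 7,
$$\hat{\mathbb E}_l(Y^2+Z^2)\lesssim R^2\zeta^2/d .$$

Let $\mathcal E=\frac m{hR^2}\sum_j\|e_j\|^2$. Pair (15) with $e_j$ and sum over $j$. The last term contributes $-(X+Y)(X+Z)$ at each training point, which is at most $(Y-Z)^2/4$ for every value of $X$. Together with Lemma 6(3), this gives
$$\dot{\mathcal E}\le2\omega\mathcal E+\frac1{R^2}\sum_l\hat{\mathbb E}_l(Y^2+Z^2).$$
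Hence $\mathcal E\lesssim\zeta^2/d$.

It remains to control each neuron. By (8), $|X|\lesssim h^{-1}\sum_j(|\langle e_j,\xi\rangle|+\|e_j\|)$, so $\hat{\mathbb E}_lX^2\lesssim R^2\mathcal E$. Therefore $\hat{\mathbb E}_l(\bar f-f)^2\lesssim R^2\zeta^2/d$. By Cauchy–Schwarz and the covariance bound, the last term of (15) has norm $\lesssim R\zeta/\sqrt d$. Applying Lemma 6(3) again,
$$\frac d{dt}\frac{\|e_j\|}R\le\omega\frac{\|e_j\|}R+\tilde O(\zeta/\sqrt d).$$
So $\|e_j\|\lesssim R\zeta/\sqrt d$. This is strictly below $R\sqrt{\zeta/d}$, and the interval extends to $T$. ∎

### D.4. Proof of Theorem 1

For unit $x$, the number $f(x)^{1/p}$ equals $(m/(hd^{p/2}\kappa))^{1/p}$ times the $\ell_p$ norm of the vector with entries $\|w_j\|^{1/p-1}\sigma(\langle w_j,\xi\rangle)$. By Lemma 8, replacing $w_j$ with $\bar w_j$ changes each entry by $\tilde O(\zeta)R^{1/p}$. Hence $|f^{1/p}-\tilde f^{1/p}|\lesssim\zeta R^{1/p}$. Lemmas 6 and 7 now give
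$$\frac{f(x)}R=\sum_{k\in\mathcal K}\frac{R_k}R\Phi_k(x)^p+\tilde O(\sqrt\zeta)\qquad\text{for all }x\in\mathbb S^{D-1}. \tag{16}$$
Take $p$-th roots and apply Minkowski's inequality and Lemma 6. The left side of (4) is at most $CKp\iota+\tilde O(\zeta^{1/(2p)})\le\nu$. This proves part 1.

For a unit $x$ in a subspace of the class, (16) gives $|f(x)-R|\le CKp\iota+\tilde O(\sqrt\zeta)\le\nu$. For a unit $x$ in any other subspace, (16) and (2) give $0\le f(x)\le2m(\rho+\nu)^p+\tilde O(\sqrt\zeta)\le\nu$. This proves part 2.

Finally, $\|w_j/R_{k_j}-\theta_j\|\le2a_*$, so $\|\hat w_j-\theta_j\|\le4a_*\le\nu$. This proves part 3. Since $t_1\le\sqrt\epsilon$, all three statements hold on $[\sqrt\epsilon,T]$. ∎
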